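\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{Stat}{Statement}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\T}{\mathfrak{T}}

\title{The sharp exponential loss in the pessimistic reliability estimate for systems of independent repairable elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akbash, Matsak and Zakusylo proposed $e^{-x}$ as a lower estimate for the probability that a regenerative process stays below a high level up to the normalized time $x$. We study this estimate for monotone systems of $n$ independent elements which start in working order and have exponential lifetimes and arbitrary repair times with finite means. Let $K_n$ be the least constant for which $e^{-K_nx}$ is a valid estimate for all such systems and all $x>0$. We prove that
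\[
n^{-1}\kappa_*^{\,n-1}\le K_n\le Cn^3\kappa_*^{\,n},\qquad
\kappa_*=\max_{y>0}\frac{(1+y)(1-e^{-y})}{y}=1.2984\ldots
\]
The same bounds hold when time is normalized by the mean time to failure. The lower bound comes from a parallel system with constant repair times, at small $x$. The exact exponential rate is also found under any bound on the loads of the elements.
\end{abstract}

\section{Introduction. Main results}

In reliability theory one often needs a guaranteed lower bound for the probability that a redundant system with repair works without failure for a given time. Such bounds are called pessimistic. A standard way to obtain them is to describe the system by a regenerative process and to compare the time to failure with an exponential random variable (see \cite{amz}, \cite{br90}, \cite{gbs}, \cite{kal}).

We use the notation of \cite{amz}. Let $X(t)$ be a regenerative process with cycle length $T$, and put $m_1=\E T$, $m_2=\E T^2$. For a level $u>0$ let
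\[
\T=\inf(t\ge0:\ X(t)\ge u).
\]
A cycle is of type 2 if the level $u$ is reached in it, and of type 1 otherwise. Let $q$ be the probability of type 2 and $q^*=-\ln(1-q)$. Let $m_1^-$ be the mean length of a cycle of type 1, and $\hat m_1^+$ the mean time to reach $u$ within a cycle of type 2.

Suppose that every cycle begins with an exponential stay of rate $\Lambda$ in the state $0$, independent of the rest of the cycle. Then the classical estimate associated with A.\,D.~Solovyev is
\begin{equation}\label{sol}
\P(\T>t)\ge\exp(-\Lambda qt).
\end{equation}
Akbash, Matsak and Zakusylo obtained two-sided estimates for the distribution of $\T$. In \cite[Remark 3]{amz} they proposed to replace (\ref{sol}), for small $q$, by
\begin{equation}\label{prop}
\P\left(\T>\frac{xm_1^-}{q^*}\right)\ge\exp(-x).
\end{equation}
The gain is large when a cycle is much longer than its exponential part. However, to deduce (\ref{prop}) from their lower estimate one needs $\hat m_1^+/m_1^-$ to exceed $m_2/m_1^2$, and for general regenerative processes (\ref{prop}) is false (see Example 3). In this article we find how much of the gain is real for the basic model of a system with repair.

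Consider $n$ independent elements. Element $i$ alternates between exponential working periods of rate $\lambda_i>0$ and repair periods with an arbitrary distribution $G_i$ on $(0,\infty)$ with mean $b_i<\infty$. All periods are independent, and all elements work at time $0$. Put
\[
\rho_i=\lambda_ib_i,\qquad \Lambda=\lambda_1+\dots+\lambda_n .
\]
The number $\rho_i$ is the load of element $i$. Let $Y_i(t)$ be the right-continuous indicator that element $i$ is under repair, and let
\[
X(t)=\varphi(Y_1(t),\dots,Y_n(t)),
\]
where $\varphi$ is nondecreasing in each argument and $\varphi(0,\dots,0)=0<u\le\varphi(1,\dots,1)$. We call this model a \emph{system}, and say that it fails when $X(t)\ge u$. It is \emph{parallel} if $X(t)$ is the number of failed elements and $u=n$.

The regeneration times are the returns of $(Y_1,\dots,Y_n)$ to $(0,\dots,0)$. The long-run fraction of time spent in that state is $\prod_i(1+\rho_i)^{-1}$, so
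\begin{equation}\label{m1}
m_1=\Lambda^{-1}\prod_{i=1}^n(1+\rho_i).
\end{equation}
We always have $q>0$. Throughout we assume $q<1$, which excludes only the systems in which every single failure is fatal.

Introduce the function
\[
\psi(y)=\frac{(1+y)(1-e^{-y})}{y},\qquad y>0 .
\]
Here $\psi(0+)=1$ and $\psi'(y)=y^{-2}e^{-y}(1+y+y^2-e^y)$. Thus $\psi$ increases up to the positive root $y_*=1.7932\ldots$ of $e^y=1+y+y^2$ and decreases after it. Put
\[
\kappa(\rho)=\psi(\min(\rho,y_*)),\quad 0<\rho\le\infty,\qquad \kappa_*=\kappa(\infty)=1.2984\ldots
\]

Our main result is the following theorem.

\begin{thm}\label{t1}
Let $M$ denote either of the two time scales $m_1^-/q^*$ and $\E\T$.

(i) For every system and every $x>0$,
\begin{equation}\label{upper}
\P(\T>xM)\ge\exp\left(-Cn^3x\prod_{i=1}^n\kappa(\rho_i)\right),\qquad C=320000 .
\end{equation}

(ii) Let $n\ge2$, $\bar\rho_1,\dots,\bar\rho_n\in(0,\infty]$ and $0<\varepsilon<1$. There is a parallel system with all repair times equal to $1$, with $\rho_i\le\bar\rho_i$ and $q<\varepsilon$, for which $x=1/M$ satisfies $x<\varepsilon$ and
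\begin{equation}\label{lower}
\P(\T\le xM)\ge(1-\varepsilon)\,\frac xn\prod_{i=1}^{n-1}\kappa(\bar\rho_i).
\end{equation}
\end{thm}

For either choice of $M$, let $K_n(\rho)$ be the least $K$ such that
\begin{equation}\label{K}
\P(\T>xM)\ge\exp(-Kx)
\end{equation}
for all $x>0$ and all systems of $n$ elements with loads at most $\rho$. Since $1-e^{-Kx}\le Kx$, Theorem \ref{t1} gives the following.

\begin{cor}\label{c1}
For $0<\rho\le\infty$ and $n\ge2$,
\[
n^{-1}\kappa(\rho)^{n-1}\le K_n(\rho)\le Cn^3\kappa(\rho)^n,
\qquad\mbox{so that}\qquad
\lim_{n\to\infty}K_n(\rho)^{1/n}=\kappa(\rho).
\]
The same bounds hold if (\ref{K}) is required only for $q<\varepsilon$ and $x<\varepsilon$, with any fixed $\varepsilon\in(0,1)$.
\end{cor}

\begin{rem}
When $q\to0$ and $m_1^-/m_1\to1$, formula (\ref{m1}) shows that (\ref{sol}) is the estimate (\ref{K}) with $K\sim\prod_i(1+\rho_i)$. The proposal (\ref{prop}) is the case $K=1$. The truth lies between them: up to a power of $n$, the factor $1+\rho_i$ of each element can be reduced to $\kappa(\rho_i)$ and no further. For small loads $\kappa(\rho)=1+\rho/2+O(\rho^2)$, so on the logarithmic scale half of the proposed gain is real. For large loads the factor stays below $1.3$.
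\end{rem}

\begin{rem}
In (\ref{lower}) the time $xM$ equals one repair time, and $x$ tends to $0$ with $q$. Thus the loss concerns missions that are short compared with the mean time to failure. It does not contradict the two-sided estimates of \cite[Theorem 1]{amz}, which contain additive corrections. We do not determine the correct power of $n$ in Corollary \ref{c1}.
\end{rem}

The factor $Cn^3$ makes (\ref{upper}) unsuitable for computation. The next estimate has no such factor. Its exponential rate in $n$ is optimal to first order for small loads, because $e^\rho-\rho/2=1+\rho/2+O(\rho^2)$.

\begin{thm}\label{t2}
For every system and every $x>0$,
\[
\P\left(\T>\frac{xm_1^-}{q^*}\right)\ge\exp\left(-x\prod_{i=1}^n\left(e^{\rho_i}-\frac{\rho_i}2\right)\right).
\]
\end{thm}

\begin{rem}
The closest earlier results concern special repair distributions. Ross \cite{ross} proved for exponential repair times, and Barlow and Proschan \cite{bp} for repair times with decreasing failure rate, that $\T$ is new better than used (NBU):
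\[
\P(\T>s+t)\le\P(\T>s)\P(\T>t).
\]
This property implies (\ref{prop}); see Example 3. Related results are in \cite{cn}, \cite{mil}, and error bounds for exponential elements are in \cite{br84}. We claim no priority for the bare fact that the NBU property can fail. The point of Theorem \ref{t1} is the size of the loss, with no restriction on the shape of $G_i$.

For one element at one instant, the factor $\psi$ is implicit in Bloomfield's inequality \cite{blo} for Kingman's $p$-functions \cite{kin}; see also \cite{kov} on pointwise availability. The main additional difficulty is that the repair distributions may have many time scales, and the availability of an element may oscillate for a long time. Lemma \ref{l2} bounds these oscillations uniformly in the distribution.
\end{rem}

Section 2 contains three lemmas on a single element. Theorem \ref{t1}(i) and Theorem \ref{t2} are proved in Section 3. Section 4 is devoted to examples, the first of which proves Theorem \ref{t1}(ii).

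\section{Three lemmas for a single element}

In this section we omit the index $i$. Let $\eta$ have distribution $G$, and put
\[
\bar G(y)=\P(\eta>y),\qquad r(s)=\lambda\int_0^s\bar G(y)\,dy\le\rho,\qquad p(s)=\P(Y(s)=0),
\]
with $p(s)=0$ for $s<0$. We write $\P_z$ when the element starts with residual repair time $z\ge0$. Thus $\P_0=\P$ and $\P_z(Y(s)=0)=p(s-z)$. Conditioning on the start of the repair in progress gives
\begin{equation}\label{ren}
1-p(s)=\lambda\int_0^sp(s-y)\bar G(y)\,dy,\qquad s\ge0 .
\end{equation}

We also use the classical comparison with an infinite-server queue. Take a Poisson process of rate $\lambda$ on $[0,\infty)$ whose points $\sigma_l$ carry independent marks $\eta_l$ with distribution $G$. Let $Y^\circ$ be the indicator of $\bigcup_l[\sigma_l,\sigma_l+\eta_l)$. The process $Y$ is obtained by discarding the points that arrive during a repair, so $Y\le Y^\circ$.

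Call a set $B\subset[0,\infty)$ \emph{simple} if it is a finite union of bounded intervals, each containing its left endpoint. Single points are allowed. For nonempty $B$, let $c=\min B$, let $g_1,g_2,\dots$ be the lengths of the gaps between the components of $B$, and let $|B|$ be its Lebesgue measure. Put
\[
R(B)=e^{-\lambda|B|}\prod_jp(g_j).
\]

\begin{lem}\label{l1}
For every nonempty simple set $B$,
\begin{align}
\P_z(Y=0\mbox{ on }B)&=p(c-z)R(B),\label{av1}\\
\P(Y^\circ=0\mbox{ on }B)&=\exp\Big(-\lambda|B|-r(c)-\sum_jr(g_j)\Big).\label{av2}
\end{align}
Moreover, for $s\ge0$ and $\theta=e^\rho-\rho/2$,
\begin{equation}\label{blo}
p(s)^\theta\le e^{-r(s)}\le p(s).
\end{equation}
\end{lem}

The right-hand inequality in (\ref{blo}) is a form of Bloomfield's inequality \cite{blo}.

\medskip
{\it Proof of Lemma \ref{l1}.} Formula (\ref{av1}) follows from the lack of memory of the working periods. In (\ref{av2}), the exponent is minus the mean number of marked points whose interval meets $B$. Taking $B=\{s\}$ and using $Y\le Y^\circ$, we get $p(s)\ge e^{-r(s)}$.

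Put $a=r(s)$. Substituting $p(s-y)\ge e^{-a}$ in (\ref{ren}) gives $p(s)\le1-ae^{-a}$. Since $-\ln(1-v)\ge v/(1-v/2)$ for $0\le v<1$, we obtain
\[
-\ln p(s)\ge\frac a{e^a-a/2}\ge\frac a\theta .\qquad\Box
\]

\begin{lem}\label{l2}
Let $h>0$, $r(h)\le4$ and $0\le y\le h$. If the real numbers $s_j$ are at mutual distances at least $h$, then
\[
\sum_j\big(p(s_j)-p(s_j-y)\big)^2\le1000 .
\]
\end{lem}

{\it Proof of Lemma \ref{l2}.} By a change of the time unit we may take $h=1$. Call a failure long if its repair time exceeds $1$. While the element works, long failures occur at rate $\lambda\bar G(1)\le r(1)\le4$. Add fictitious long failures with zero repair time, so that this rate becomes exactly $4$. This does not change $Y$.

Let $\xi$ be the time of the first long failure, and $H$ the distribution of its repair time, which is independent of $\xi$. Put $k(s)=\P(Y(s)=0,\ \xi>s)$ for $s\ge0$, and $k(s)=0$ for $s<0$. Then $\xi$ has density $f=4k$, and at every real point
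\begin{equation}\label{dec}
p=k+f*H*p .
\end{equation}
The working time accumulated before $\xi$ is exponential with rate $4$. Also
\begin{equation}\label{short}
\lambda\int_{(0,1]}v\,G(dv)\le r(1)\le4 .
\end{equation}
Hence $\E\xi\le5/4$. An interval of length $\xi$ contains at most $1+\xi$ of the points $s_j$, so
\begin{equation}\label{count}
\sum_jk(s_j-v)\le1+\E\xi\le\frac94\qquad\mbox{for all real }v .
\end{equation}

Next we estimate the Fourier transform of $f$. Conditioning on the accumulated working time, we find
\[
\hat f(\omega)=\E e^{-i\omega\xi}=\frac4{4+\Psi(\omega)},\qquad
\Psi(\omega)=i\omega+\lambda\int_{(0,1]}(1-e^{-i\omega v})\,G(dv).
\]
The function $1-\cos v+\sin v$ is nonnegative on $[0,3\pi/2]$ and is never below $1-\sqrt2$. It is therefore at least $-v/10$ for all $v\ge0$. By (\ref{short}), for $\omega\ge0$,
\[
\mathrm{Re}\,\Psi(\omega)+\mathrm{Im}\,\Psi(\omega)\ge\omega-\frac{4\omega}{10}.
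\]
Thus $|\Psi(\omega)|^2\ge\omega^2/6$, and by symmetry this holds for all real $\omega$. Since $\mathrm{Re}\,\Psi\ge0$, we get $|\hat f(\omega)|^2\le96/(96+\omega^2)$. Consequently
\begin{equation}\label{four}
|1-e^{-i\omega y}|^2\le\min(4,\omega^2)\le\frac{100\,\omega^2}{96+\omega^2}\le100\,\big(1-|\hat f(\omega)|^2\big).
\end{equation}

We now use an energy estimate. Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. For $0<\beta<1$ put
\[
p_\beta=\sum_{l\ge0}\beta^l(f*H)^{*l}*k .
\]
This function is integrable, $0\le p_\beta\le1$, and by (\ref{dec}) it increases to $p$ as $\beta\uparrow1$. From $p_\beta-k=\beta H*f*p_\beta$ we have $\|p_\beta-k\|\le\|f*p_\beta\|$. Therefore
\[
\|p_\beta\|^2-\|f*p_\beta\|^2\le\|p_\beta\|^2-\|p_\beta-k\|^2\le2\int p_\beta k\le2\int k=\frac12 .
\]
By (\ref{four}) and Plancherel's theorem, $\|p_\beta-p_\beta(\cdot-y)\|^2\le50$. Put $g=p-p(\cdot-y)$. Fatou's lemma gives $\|g\|^2\le50$.

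It remains to pass from the integral to the sum. By (\ref{dec}),
\[
g=k-k(\cdot-y)+f*\tilde g,\qquad \tilde g=H*g,\qquad\|\tilde g\|^2\le50 .
\]
Since $0\le k\le1$ and $f$ is a probability density,
\[
g(s_j)^2\le2\big(k(s_j)+k(s_j-y)\big)+2\int f(s_j-v)\,\tilde g(v)^2\,dv .
\]
Summing over $j$ and using (\ref{count}), we obtain $\sum_jg(s_j)^2\le9+18\cdot50\le1000$. $\Box$

\medskip
The last lemma gives a lower bound for the probability of being under repair. It holds at all instants of most time windows, whatever the initial state.

\begin{lem}\label{l3}
Let $t>0$, $z\ge0$ and $a=\min(r(t),4)$. There are numbers $\delta_j\in[0,1]$, $j\ge0$, with $\sum_j\delta_j^2\le2000$, such that
\[
\P_z(Y(s)=1)\ge(1-\delta_j)\frac a{1+a}\qquad\mbox{for all }s\in[jt,(j+1)t].
\]
\end{lem}

{\it Proof of Lemma \ref{l3}.} Choose $h\in(0,t]$ with $r(h)=a$. Let $\mu$ be the probability measure on $[0,h]$ with density $\lambda\bar G/a$, and put
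\[
d(s)=\int|p(s)-p(s-y)|\,\mu(dy).
\]
By (\ref{ren}), for all real $s$,
\[
1-p(s)\ge a\int p(s-y)\,\mu(dy)\ge a\big(p(s)-d(s)\big).
\]
Rearranging, we get $1-p(s)\ge(1-d(s))\,a/(1+a)$. So we may take
\[
\delta_j=\sup\big(d(s-z):\ jt\le s\le(j+1)t\big).
\]
Choose any points $s_j\in[jt,(j+1)t]$. Those with even $j$ are at mutual distances at least $h$, and so are those with odd $j$. Jensen's inequality and Lemma \ref{l2} give $\sum_jd(s_j-z)^2\le2000$. Taking the supremum over all choices completes the proof. $\Box$

\section{Proofs of Theorem \ref{t1}(i) and Theorem \ref{t2}}

We begin with two observations used in both proofs.

First, for any regenerative process with $0<q<1$ and $m_1^-<\infty$,
\begin{equation}\label{rate}
\limsup_{s\to\infty}\frac{-\ln\P(\T>s)}s\le\frac{q^*}{m_1^-}.
\end{equation}
Indeed, let $T_1^-,T_2^-,\dots$ be independent lengths of cycles of type 1. Then
\[
\P(\T>s)\ge(1-q)^l\,\P(T_1^-+\dots+T_l^->s).
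\]
For $l=\lceil(1+\varepsilon)s/m_1^-\rceil$ the last probability tends to $1$ by the law of large numbers, and (\ref{rate}) follows.

Second, fix the paths on $[0,t]$ of all elements except element $i$. These are right-continuous step functions. By the monotonicity of $\varphi$, one of two cases occurs:
\begin{equation}\label{alt}
\begin{array}{l}
\mbox{either the system fails in $[0,t]$ whatever the path of element $i$,}\\
\mbox{or it survives $[0,t]$ exactly when $Y_i=0$ on a simple set $B\subset[0,t]$.}
\end{array}
\end{equation}
Here $B$, which may be empty, is the set of times at which the failed state of element $i$ would give $X\ge u$. It depends only on the fixed paths.

\medskip
{\it Proof of Theorem \ref{t1}(i).} Put
\[
\Pi=\prod_{i=1}^n\kappa(\rho_i),\qquad N=8000\,n^2,\qquad D=2N\Pi .
\]
For a given $t>0$, call element $i$ \emph{heavy} if $r_i(t)>4$, and \emph{light} otherwise. Let $\tilde Y_i\equiv1$ for heavy elements and $\tilde Y_i=Y_i$ for light ones. Denote by $F(t)$ the probability that the system formed by the $\tilde Y_i$ fails in $[0,t]$.

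The set of heavy elements grows with $t$ and is empty for small $t$. Hence $F$ is nondecreasing, $F(0+)=0$, and $F(t)\ge\P(\T\le t)$. In particular, $F(t)\to1$ as $t\to\infty$.

\smallskip
{\it Step 1. For every $t>0$,}
\begin{equation}\label{step1}
F(t)\le Dt/M .
\end{equation}

Start the original system with arbitrary residual repair times $z_1,\dots,z_n$. Let $\delta_{ij}$ be the numbers given by Lemma \ref{l3} for element $i$. There is an index $j\in\{0,\dots,N-1\}$ with
\[
\sum_i\delta_{ij}^2\le\frac{2000\,n}N=\frac1{4n}.
\]
For this $j$ we have $\sum_i\delta_{ij}\le1/2$, and so $\prod_i(1-\delta_{ij})\ge1/2$. Let $Y_i'(s)$, $0\le s\le t$, be the state of element $i$ of this system at time $jt+s$. Put $L_i=\kappa(\rho_i)/(1-\delta_{ij})\ge1$. We claim that
\begin{equation}\label{point}
\P(\tilde Y_i(s)=1)\le L_i\,\P(Y_i'(s)=1),\qquad0\le s\le t .
\end{equation}

For a light element put $a=r_i(t)\le\rho_i$. By (\ref{blo}), the left-hand side is at most
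\[
1-e^{-a}=\psi(a)\frac a{1+a}\le\kappa(\rho_i)\frac a{1+a}.
\]
For a heavy element put $a=4$. The left-hand side is then $1=\frac54\cdot\frac a{1+a}$, and $\kappa(\rho_i)=\kappa_*>5/4$ because $\rho_i>4$. In both cases Lemma \ref{l3} gives (\ref{point}).

Let $B\subset[0,t]$ be a nonempty simple set and $c=\min B$. By (\ref{av1}),
\[
\P(Y_i'=1\mbox{ somewhere on }B)=1-R_i(B)+R_i(B)\,\P(Y_i'(c)=1).
\]
The same formula, with the same $R_i(B)$, holds for $\tilde Y_i$; for a heavy element both sides equal $1$. So (\ref{point}) implies
\[
\P(\tilde Y_i=1\mbox{ somewhere on }B)\le L_i\,\P(Y_i'=1\mbox{ somewhere on }B).
\]
Now replace the processes $\tilde Y_i$ by independent processes $Y_i'$, one at a time. By (\ref{alt}), the $i$th replacement reduces the probability of failure by a factor of at most $L_i$. Since $\prod_iL_i\le2\Pi$, the original system is in a failed state at some instant of $[jt,(j+1)t]\subset[0,Nt]$ with probability at least $F(t)/(2\Pi)$.

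This bound does not depend on $z_1,\dots,z_n$. The vector of residual repair times is a Markov process, so
\[
\P(\T>lNt)\le\left(1-\frac{F(t)}{2\Pi}\right)^l,\qquad l=0,1,2,\dots
\]
Summing over $l$ gives $F(t)\,\E\T\le Dt$. Letting $l\to\infty$ and using (\ref{rate}) gives $F(t)/(Dt)\le q^*/m_1^-$. This proves (\ref{step1}) for both choices of $M$.

\smallskip
{\it Step 2. If $F(t)\le1/2$, then}
\begin{equation}\label{step2}
\P(\T>lt)\ge e^{-5nl},\qquad l=1,2,\dots
\end{equation}

The system formed by the $\tilde Y_i$ survives $[0,t]$ with probability at least $1/2$. Add to this event the requirements $Y_i(t)=0$ for the light elements, one at a time. Given the other paths, the $i$th requirement adds the point $t$ to the set $B$ in (\ref{alt}). By (\ref{av1}) and (\ref{blo}), this multiplies the conditional probability by
\[
p_i(t-\sup B)\ge e^{-r_i(t)}\ge e^{-4},\qquad\mbox{where }\sup\emptyset=0 .
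\]
So with probability at least $e^{-4n}/2\ge e^{-5n}$ this system survives $[0,t]$ and returns to its initial state at time $t$. It fails no later than the original system. The Markov property at the times $t,2t,\dots$ now gives (\ref{step2}).

\smallskip
{\it Step 3.} Let $t_0=\sup(t:\ F(t)\le1/2)$, so that $0<t_0<\infty$. For $s<t_0$, inequality (\ref{step1}) gives
\[
\P(\T>s)\ge1-F(s)\ge e^{-2F(s)}\ge\exp(-2Ds/M).
\]
Letting $t\downarrow t_0$ in (\ref{step1}), we also get $1/t_0\le2D/M$. For $s\ge t_0$ take $l=\lfloor s/t_0\rfloor+1\le2s/t_0$ and $t=s/l<t_0$. Then (\ref{step2}) yields
\[
\P(\T>s)\ge\exp(-10\,ns/t_0)\ge\exp(-20\,nDs/M).
\]
Since $20\,nD=320000\,n^3\Pi$, the choice $s=xM$ proves (\ref{upper}). $\Box$

\medskip
{\it Proof of Theorem \ref{t2}.} Put $\theta_i=e^{\rho_i}-\rho_i/2\ge1$ and $\Theta=\prod_i\theta_i$. Let $S(t)=\P(\T>t)$, and let $S^\circ(t)$ be the same probability for the system formed by $Y_1^\circ,\dots,Y_n^\circ$.

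Since $Y_i\le Y_i^\circ$, we have $S^\circ(t)\le S(t)$. Deleting the Poisson points that arrive before time $s$ can only decrease the $Y_i^\circ$. Hence
\[
S^\circ(s+t)\le S^\circ(s)S^\circ(t).
\]
By Lemma \ref{l1}, for every simple set $B$,
\[
\P(Y_i^\circ=0\mbox{ on }B)\ge\P(Y_i=0\mbox{ on }B)^{\theta_i}.
\]
Replace $Y_i$ by $Y_i^\circ$, one element at a time. By (\ref{alt}) and Jensen's inequality, the survival probability after the $i$th replacement is at least the $\theta_i$th power of the one before it. Thus $S^\circ(t)\ge S(t)^\Theta$. Combining these inequalities, for every integer $l\ge1$ we obtain
\[
S(t)^l\ge S^\circ(t)^l\ge S^\circ(lt)\ge S(lt)^\Theta .
\]
Take logarithms, divide by $l$ and let $l\to\infty$. By (\ref{rate}), $-\ln S(t)\le\Theta tq^*/m_1^-$. $\Box$

\section{Examples}

{\bf Example 1. A parallel system with constant repair times.}

Let $X(t)$ be the number of failed elements, let $u=n\ge2$, and let all repair times equal $1$. Then $\rho_i=\lambda_i$. No repair is completed by time $1$, so
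\begin{equation}\label{early}
\P(\T\le1)=\prod_{i=1}^n(1-e^{-\lambda_i}).
\end{equation}

The mean number of entrances of $X$ into the state $n$ during $[0,t]$ is
\[
\sum_{i=1}^n\int_0^t\lambda_ip_i(s)\prod_{l\ne i}(1-p_l(s))\,ds .
\]
Since $p_i(s)\to1/(1+\lambda_i)$, their long-run rate is
\[
w=n\prod_{i=1}^n\frac{\lambda_i}{1+\lambda_i}.
\]
Cycles of type 2 occur at rate $q/m_1$, and each contains such an entrance. Together with (\ref{m1}), this gives
\begin{equation}\label{qw}
q\le wm_1=\frac n\Lambda\prod_{i=1}^n\lambda_i .
\end{equation}

If no element fails during an interval of unit length, then all elements work at its end. Whatever the past, this has probability at least $e^{-\Lambda}$. Hence $T$ is stochastically bounded by the sum of an exponential variable of rate $\Lambda$ and a geometric variable with mean $e^\Lambda$. All moments of $T$ are therefore finite, and $\sqrt{m_2}\le\sqrt2\,(\Lambda^{-1}+e^\Lambda)$. Put
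\begin{equation}\label{Delta}
\Delta=\frac{\sqrt{qm_2}}{m_1}\le\frac{\sqrt{2q}\,(1+\Lambda e^\Lambda)}{\prod_i(1+\lambda_i)}.
\end{equation}
By the Cauchy--Schwarz inequality, $(1-q)m_1^-\ge m_1-\sqrt{qm_2}=(1-\Delta)m_1$.

The cycles preceding the first cycle of type 2 have mean total length $(1-q)m_1^-/q$. Also $q^*\le q/(1-q)$. So if $\Delta<1$, then for both choices of $M$,
\begin{equation}\label{Mlow}
M\ge\frac{(1-q)m_1^-}q\ge\frac{(1-\Delta)m_1}q\ge\frac{1-\Delta}w .
\end{equation}
Multiplying (\ref{early}) and (\ref{Mlow}), we arrive at the following statement.

\begin{Stat}\label{s1}
For a parallel system of $n\ge2$ elements with unit repair times, if $\Delta<1$, then
\[
M\,\P(\T\le1)\ge\frac{1-\Delta}n\prod_{i=1}^n\psi(\lambda_i).
\]
\end{Stat}

{\it Proof of Theorem \ref{t1}(ii).} Take $\lambda_i=\min(\bar\rho_i,y_*)$ for $i<n$, and let $\lambda_n\to0$. Then $w\to0$. By (\ref{qw}), (\ref{Delta}) and (\ref{Mlow}), also $q\to0$, $\Delta\to0$ and $x=1/M\to0$. Since $\psi(\lambda_i)=\kappa(\bar\rho_i)$ for $i<n$ and $\psi(\lambda_n)\to1$, Statement \ref{s1} gives (\ref{lower}) for small $\lambda_n$. $\Box$

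\medskip
In particular, $\kappa_*^9/10>1.04$, so (\ref{prop}) already fails for ten elements, with $q$ as small as we please. For fifty elements it can understate the probability of failure more than $7000$ times.

\medskip
{\bf Example 2. Identical elements.}

An exponential loss also occurs without a specially reliable element. In Example 1 take $\lambda_1=\dots=\lambda_n=\rho$, where $0<\rho\le1/2$ is fixed, and let $u=n\to\infty$. By (\ref{qw}), $q\le\rho^{n-1}$. Since $\sqrt\rho\,e^\rho<1+\rho$, inequality (\ref{Delta}) shows that $\Delta\to0$.

For $1\le t<M\,\P(\T\le1)$ we have
\[
\P(\T\le t)\ge\P(\T\le1)>t/M\ge1-e^{-t/M}.
\]
Thus Statement \ref{s1} yields the following.

\begin{Stat}
Consider a parallel system of $n$ identical elements with unit repair times and fixed load $\rho\le1/2$. As $n\to\infty$, we have $q\to0$ and
\[
M\,\P(\T\le1)\ge(1-o(1))\,\frac{\psi(\rho)^n}n .
\]
The estimate (\ref{prop}) fails at all times $t=xm_1^-/q^*$ with $1\le t\le(1-o(1))\,\psi(\rho)^n/n$.
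\end{Stat}

For instance, $\psi(1/2)=1.1804\ldots$ By Corollary \ref{c1}, no other monotone structure and no other repair distributions with loads at most $\rho$ give a larger exponential rate of loss.

\medskip
{\bf Example 3. Two processes outside the model.}

For a general regenerative process, (\ref{prop}) can fail even at fixed $x$. Let $T$ be exponential with mean $1$. Immediately after the start of each cycle, let the process jump from $0$ to an independent positive level with unbounded distribution, and stay there until the cycle ends. Then $m_1^-=1$, $q\to0$ as $u\to\infty$, and $\P(\T>t)=(1-q)e^{-qt}$. Since $q\ge q^*-(q^*)^2/2$,
\[
\P\left(\T>\frac x{q^*}\right)\le\exp\left(-x-q^*\Big(1-\frac x2\Big)\right)<e^{-x},\qquad0<x<2 .
\]

On the other hand, (\ref{prop}) holds for all $x>0$ whenever $\T$ is NBU. Indeed, then $\P(\T>t)^l\ge\P(\T>lt)$, and it remains to apply (\ref{rate}). This covers the queue length in the stable $M/G/1$ system considered in \cite{amz}, started empty, for every $u\ge2$. There the NBU property holds because removing the customers present at time $s$ can only shorten the queue afterwards.

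\end{document}
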